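\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Every closed set admits a smooth singular penalty function
with no infeasible stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty function is feasibility-preserving if all its stationary points are feasible once the penalty parameter is
large. We ask which sets $\Omega\subset\R^n$ admit a parametric penalty term that is smooth at infeasible points and has
this property for every Lipschitz objective. A compact set admits a continuous term of this kind if and only if it is a
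retract of $\R^n$. The singular penalty term of Huyer and Neumaier is also confined to retracts. Our main theorem shows
that singular terms in general face no restriction: for every nonempty closed set $\Omega$ there is a $C^\infty$
function on $\R^n\times(0,+\infty)$ that is comparable to $\dist(x,\Omega)^2/p+p$ and whose gradient has norm at least
one everywhere. For nonlinear programs with a compact feasible set we also give an explicit formula, which uses one
feasible point and needs a constraint qualification only on the feasible set.
\end{abstract}

\section{Introduction}

An exact penalty function has the same global minimizers as the constrained problem that it replaces. A descent method,
however, can be expected to find only a stationary point, and that point may violate the constraints. Many authors have
therefore given conditions that exclude infeasible stationary points
\cite{DiPilloGrippo,HuyerNeumaier,WangMaZhou}. Typically one assumes a constraint qualification at all infeasible points
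under consideration, or confines the minimization to a neighbourhood of the feasible set by a barrier
\cite{DiPilloFacchinei,Lucidi}. Dolgopolik \cite{Dolgopolik} named the property \emph{feasibility preservation}, and
found necessary and sufficient conditions under which a given parametric penalty term has it for all Lipschitz
objectives.

The distance to the feasible set $\Omega$ always satisfies these conditions, but it is usually nonsmooth even outside
$\Omega$. Smoothness is the reason for introducing parametric terms, the best known of which is the singular term
$g(x)^2/p+p$ of Huyer and Neumaier \cite{HuyerNeumaier}. Here $g$ measures the constraint violation and $p>0$ is an extra
variable. As far as exactness is concerned, this term is equivalent to $g$ \cite{Dolgopolik2}. The sufficient condition
for it to preserve feasibility on a set \cite[Theorem~4.10]{Dolgopolik} again requires regularity of the constraints at
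every infeasible point of that set.

This article studies a question that does not seem to have been raised: \emph{for which feasible sets does a smooth
feasibility-preserving penalty term exist at all?} The answer depends on whether a singularity is allowed. A continuous
term, with any number of parameters, can exist only if $\Omega$ is a retract of $\R^n$, and we construct one for every
compact retract. A singular term with a unique minimizer in $p$, such as that of Huyer and Neumaier, is subject to the
same necessary condition. This rules out spheres, orthogonality constraints and all disconnected sets, however the
constraints are written. In contrast, we prove that \emph{every} nonempty closed set admits a singular term with a single
parameter, of the same order of magnitude as $\dist(x,\Omega)^2/p+p$, whose gradient is bounded away from zero on the
whole half-space $p>0$. Thus singular terms, unlike continuous ones, can always be made feasibility-preserving.

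The use of a gradient inequality to retract onto a zero set goes back to {\L}ojasiewicz and Kurdyka \cite{Kurdyka}, and
our necessary condition adapts their argument. Cibotaru and Galaz-Garc\'ia \cite{Cibotaru} showed that such zero sets have
mapping cylinder neighbourhoods, and noted the connection with the work of Quinn \cite{Quinn}. Boumal, Criscitiello and
Rebjock \cite{Boumal} proved that the minimizer sets of smooth globally Polyak--{\L}ojasiewicz functions on Euclidean
spaces are, up to diffeomorphism, the contractible manifolds. In our problem the set need not be a manifold and may not be
moved. The singular construction rests on the classical idea that critical points on an open manifold can be pushed to
infinity \cite{Hirsch}. That idea alone gives no bound on the gradient, and the work lies in making it uniform over all
scales of an arbitrary closed set.

Section~\ref{s:prelim} contains definitions and two auxiliary results. Section~\ref{s:regular} treats continuous penalty
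terms. Section~\ref{s:singular}, whose constructions do not depend on Section~\ref{s:regular}, contains the explicit
formula (Theorem~\ref{t:explicit}) and the main result (Theorem~\ref{t:main}).

\section{Preliminaries}\label{s:prelim}

We first fix the classes of penalty terms to be studied. Throughout, $\Omega\subset\R^n$ is nonempty and closed, norms are
Euclidean, and $d(x)=\dist(x,\Omega)$. The problem is to minimize a Lipschitz function $f\colon\R^n\to\R$ over $\Omega$.
The parameter set $P\subset\R^k$ is closed and convex, has nonempty interior and contains $0$. The value $k=0$ gives
non-parametric penalty functions. Put $\Omega_0=\Omega\times\{0\}$ and $\R_+=[0,+\infty)$.

\begin{definition}
A \emph{penalty term} is a lower semicontinuous (l.s.c.) function $\varphi\colon\R^n\times P\to[0,+\infty]$ that vanishes
exactly on $\Omega_0$ and is such that $p$ is bounded on every set $\{\varphi\le c\}$, $c\in\R$. It is called
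\begin{enumerate}
\item \emph{regular} if it is finite and continuous, and is $C^1$ outside $\Omega_0$;
\item \emph{singular} if $P=\R_+$, $\varphi$ is finite and $C^1$ for $p>0$, $\varphi(x,0)=+\infty$ for $x\notin\Omega$,
and $\varphi(x,p)\to0$ as $p\to+0$ for $x\in\Omega$.
\end{enumerate}
\end{definition}

Every term below is regular or singular. In both cases the set $E=\{0<\varphi<+\infty\}$ of infeasible points is open in
$\R^n\times P$, and $\varphi$ is $C^1$ on it. The penalty function is $F_\lambda(x,p)=f(x)+\lambda\varphi(x,p)$. A point
$z\in E$ is \emph{inf-stationary} for $F_\lambda$ if
\[
 \liminf_{z'\to z,\ z'\in\R^n\times P}\frac{F_\lambda(z')-F_\lambda(z)}{\|z'-z\|}\ge0 .
\]

\begin{definition}
Following \cite{Dolgopolik}, we call $F_\lambda$ \emph{feasibility-preserving} if it has no inf-stationary points in $E$
for all large $\lambda$. We call $\varphi$ \emph{universal} if this holds for every Lipschitz function $f$.
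\end{definition}

Say that $(x,p)\in E$ is \emph{$p$-stationary} if $\langle\nabla_p\varphi(x,p),q-p\rangle\ge0$ for all $q\in P$. The next
lemma is the smooth case of \cite[Theorem~3.13 and Proposition~3.14]{Dolgopolik}, where the proof becomes short.

\begin{lemma}\label{l:criterion}
The term $\varphi$ is universal if and only if there exists $a>0$ such that
\begin{equation}\label{e:criterion}
 \|\nabla_x\varphi(x,p)\|\ge a\quad\text{at every $p$-stationary point }(x,p)\in E .
\end{equation}
In this case $F_\lambda$ has no inf-stationary points in $E$ for $\lambda>L/a$, where $L$ is a Lipschitz constant of $f$.
\end{lemma}

\begin{proof}
If $\lambda>0$, an inf-stationary point in $E$ is $p$-stationary and satisfies $\lambda\|\nabla_x\varphi\|\le L$. This
gives sufficiency and the bound. Conversely, let $(x_j,p_j)$ be $p$-stationary points with
$\nabla_x\varphi(x_j,p_j)\to0$. After passing to a subsequence, each $x_j$ is an isolated point of the set
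$S=\{x_1,x_2,\dots\}$. The function $f=\dist(\cdot,S)$ equals $\|x-x_j\|$ near $x_j$. Hence $(x_j,p_j)$ is inf-stationary
as soon as $\lambda\|\nabla_x\varphi(x_j,p_j)\|\le1$, and $\varphi$ is not universal.
\end{proof}

Condition \eqref{e:criterion} does not bound the full gradient from below. It still controls the $x$-component of suitable
descent curves.

\begin{lemma}\label{l:flow}
Let \eqref{e:criterion} hold. There is a smooth vector field on a neighbourhood of $E$ in $\R^{n+k}$ with the following
property. The maximal forward trajectory $z(t)=(x(t),p(t))$ of any $z\in E$ stays in $E$, decreases $\varphi$, and has a
cluster point in $\Omega_0$. Moreover, $x(t)$ converges to a point $\pi(z)\in\Omega$, and
\begin{equation}\label{e:endpoint}
 \|\pi(z)-x(t)\|\le\frac2a\,\varphi(z(t))\quad\text{for all }t .
\end{equation}
\end{lemma}

\begin{proof}
To a $p$-stationary point $z$ assign the constant field $(-2\nabla_x\varphi(z)/\|\nabla_x\varphi(z)\|^2,0)$. To any other
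$z\in E$ assign a field $(x,p)\mapsto(0,\mu(q-p))$, with $q\in P$ and $\mu>0$ chosen so that the derivative of $\varphi$
along it at $z$ is $-2$. In both cases take an open ball $O_z$ about $z$ whose intersection with $\R^n\times P$ lies in
$E$, such that the derivative is at most $-1$ on this intersection. Glue the fields by a partition of unity on
$O=\bigcup O_z$.

By the convexity of $P$, the distance from $p(t)$ to $P$ does not increase, so trajectories starting in $E$ stay there.
Along them $\frac{d}{dt}\varphi\le-1$ and $\|\dot x\|\le2/a$. The lifetime remaining at time $t$ is therefore at most
$\varphi(z(t))$, which gives the convergence of $x(t)$ and \eqref{e:endpoint}. Since $p(t)$ is bounded, $z(t)$ has a
cluster point, and $\varphi$ is finite there by lower semicontinuity. A maximal trajectory with finite lifetime has no
cluster point in $O$. Hence this point belongs to $\Omega_0$.
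\end{proof}

In particular, $d(x)\le2\varphi(x,p)/a$. If $f$ attains its minimum $f^*$ on $\Omega$, then
$F_\lambda\ge f^*+(\lambda-2L/a)\varphi$. So a universal term always yields an exact penalty function.

\section{Regular penalty functions}\label{s:regular}

Here we determine the compact sets that admit a regular universal term. Recall that $\Omega$ is a \emph{retract} of $\R^n$
if some continuous map $\R^n\to\Omega$ fixes every point of $\Omega$. A retract of $\R^n$ is contractible.

\subsection{A topological obstruction}

\begin{theorem}\label{t:necessary}
If $\Omega$ admits a regular universal penalty term, then $\Omega$ is a retract of $\R^n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:flow}. As $\varphi$ is continuous, it tends to zero along every trajectory. Given $z\in E$ and
$\eps>0$, choose $t$ with $\varphi(z(t))<\eps$. The trajectory of any $z'\in E$ sufficiently close to $z$ is defined at
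time $t$, and satisfies $\varphi(z'(t))<\eps$ and $\|x'(t)-x(t)\|<\eps$. By \eqref{e:endpoint},
$\|\pi(z')-\pi(z)\|\le(1+4/a)\eps$, so $\pi$ is continuous on $E$. Put $r(x)=\pi(x,0)$ for $x\notin\Omega$ and $r(x)=x$ for
$x\in\Omega$. The inequality $\|r(x)-x\|\le2\varphi(x,0)/a$ shows that $r$ is also continuous at the points of $\Omega$.
\end{proof}

The obstruction extends to the usual singular terms.

\begin{corollary}\label{c:unique}
Let $\varphi$ be a singular universal term such that $\varphi(x,\cdot)$ has a unique global minimizer for each
$x\notin\Omega$. Then $\Omega$ is a retract of $\R^n$.
\end{corollary}

\begin{proof}
The function $\phi=\inf_{p>0}\varphi(\cdot,p)$ is nonnegative, upper semicontinuous and zero on $\Omega$, so it is
continuous at the points of $\Omega$. Near any point outside $\Omega$ the minimizers $p(x)$ stay in a compact subset of
$(0,+\infty)$. By uniqueness, $p(\cdot)$ is continuous there, and $\phi$ is positive and $C^1$ with
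$\nabla\phi(x)=\nabla_x\varphi(x,p(x))$. By Lemma~\ref{l:criterion}, $\phi$ is a regular universal term with $k=0$.
\end{proof}

\begin{example}
Let $\Omega=G^{-1}(0)$ for a $C^1$ map $G$. The term $\|G(x)-pw\|^2/p+p$ of Huyer--Neumaier type, with a fixed vector $w$,
is strictly convex in $p$ when $G(x)\ne0$. If $\Omega$ is a compact manifold without boundary other than a point, then it
is not contractible, and no choice of $G$ and $w$ makes this term universal.
\end{example}

\subsection{Existence for compact retracts}

In this subsection $\Omega$ is a compact retract of $\R^n$, $N=\max\{n+3,6\}$, and $Y=\Omega\times\{0\}\subset\R^N$. We
use three results from topology. They are needed nowhere else in the article.
\begin{itemize}
\item[(T1)] \cite[\S3.1]{Quinn}. Let $N\ge6$, and let $Y\subset\R^N$ be a nowhere dense compact neighbourhood retract
whose complement is locally connected and locally simply connected at the points of $Y$. Then $Y$ has a mapping cylinder
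neighbourhood. That is, there are a closed topological $(N-1)$-manifold $\Sigma$ and a continuous map
$\Psi\colon\Sigma\times[0,1]\to\R^N$ such that $\Psi(\Sigma\times\{0\})=Y$, $\Psi$ embeds $\Sigma\times(0,1]$ in
$\R^N\setminus Y$, and $\Psi(\Sigma\times[0,1))$ is open.
\item[(T2)] \cite[Essay~I, Theorems~4.1 and~5.1]{KS}. Let $\Sigma$ be a closed topological manifold of dimension at least
$5$, and let $\Theta$ be a smooth structure on $\Sigma\times(0,1)$. Then $\Sigma$ has a smooth structure for which there
are diffeomorphisms from the product structure to $\Theta$ that lie within any prescribed positive continuous function of
the identity.
\item[(T3)] \cite[Theorem~9.1]{Milnor}. A compact smooth cobordism $(V;V_0,V_1)$ of dimension at least $6$, with $V$,
$V_0$, $V_1$ simply connected and $H_*(V,V_0)=0$, is diffeomorphic to $V_0\times[0,1]$.
\end{itemize}

\begin{lemma}\label{l:collar}
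There are a closed smooth manifold $\Sigma$ and a continuous map $\Psi\colon\Sigma\times\R_+\to\R^N$ such that
$\Psi(\Sigma\times\{0\})=Y$, $\Psi$ maps $\Sigma\times(0,+\infty)$ diffeomorphically onto $\R^N\setminus Y$, and
$\|\Psi(y,s)\|=s$ for large $s$.
\end{lemma}

\begin{proof}
The set $Y$ lies in a subspace of codimension at least $3$. By general position, removing it from a connected and simply
connected open set preserves both properties. So (T1) applies. Apply (T2) to the smooth structure pulled back by $\Psi$,
with tolerance $s(1-s)/2$ at $(y,s)$. This allows us to assume that $\Psi$ is a smooth embedding on $\Sigma\times(0,1)$,
with the same continuous extension to the ends.

The open set $\Psi(\Sigma\times[0,1))$ and the smooth compact domain $W=\Psi(\Sigma\times[0,1/2])$ deformation retract to
$Y$, so both are contractible. Removing $Y$ from the first shows that $\Sigma$ is connected and simply connected. Let $B$
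be a large closed ball centred at $0$, and let $V=B\setminus\operatorname{int}W$. Then $V$ is simply connected by van
Kampen's theorem, and $H_*(V,\partial W)=H_*(B,W)=0$ by excision. By (T3), $V$ is a product. Glue this product structure to
$\Psi$ on one side and to the radial one outside $B$ on the other.
\end{proof}

The curves $\Psi(y,\cdot)$ converge as $s\to0$, but they may have infinite length, which is incompatible with
\eqref{e:criterion}. We replace motion along them by short isotopies. An \emph{isotopy} is a smooth family $\Gamma_t$,
$0\le t\le1$, of diffeomorphisms of $\R^N$ supported in a common compact set, with $\Gamma_0=\mathrm{id}$. Its \emph{end}
is $\Gamma_1$, and its \emph{length} is $\int_0^1\max_z\|\partial_t\Gamma_t(z)\|\,dt$. Following $\Gamma_t$ by
$\Gamma'_t\circ\Gamma_1$ composes the ends and adds the lengths. The isotopy $\Gamma_{1-t}\circ\Gamma_1^{-1}$ has end
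$\Gamma_1^{-1}$ and the same length as $\Gamma$.

For a diffeomorphism $\alpha$ of $\R_+$ that is the identity near $0$, let $[\alpha]$ denote the diffeomorphism
$\Psi(y,s)\mapsto\Psi(y,\alpha(s))$ of $\R^N$. The next proof combines two standard devices, fragmentation
(cf.~\cite{EdwardsKirby}) and conjugation by a contraction.

\begin{lemma}\label{l:short}
Suppose that $\alpha(s)=s$ for $s\ge r$, and that $\|\Psi(y,s)-\Psi(y,0)\|\le\eps$ for all $y$ and all $s\le r$. Then
$[\alpha]$ is the end of an isotopy of length at most $C\eps$ supported in the $C\eps$-neighbourhood of $Y$, where $C$
depends only on $N$.
\end{lemma}

\begin{proof}
Consider first an isotopy $\Gamma$ supported in finitely many balls of radius $R$ whose concentric doubles are disjoint.
Let $M$ be a diffeomorphism that is supported in the doubles, is radial in each of them, and contracts each original ball
by a factor $\kappa$. The isotopy $(1-t)\,\mathrm{id}+tM$ has length at most $2R$. The length of $M\Gamma_tM^{-1}$ is
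$\kappa$ times that of $\Gamma$, so it is at most $R$ for small $\kappa$. Hence $\Gamma_1=M^{-1}(M\Gamma_1M^{-1})M$ is the
end of an isotopy of length at most $5R$ supported in the doubles.

Now put $R=(\sqrt N+1)\eps$ and fix an integer $q>4(\sqrt N+1)$. Take a smooth partition of unity on $\Sigma$ subordinate
to the nonempty sets $\{y:\|\Psi(y,0)-c\|<\sqrt N\eps\}$, $c\in\eps\mathbb Z^N$. Divide the centres $c$ into $q^N$ classes
according to the residue of $c/\eps$ modulo $q$. Let $\sigma_i$ be the sum of the members of the partition belonging to the
first $i$ classes. For smooth $\sigma\colon\Sigma\to[0,1]$ define a diffeomorphism $T_\sigma$ of $\R^N$ by
\[
 T_\sigma(\Psi(y,s))=\Psi\big(y,(1-\sigma(y))s+\sigma(y)\alpha(s)\big).
\]
The isotopy $T_{(1-t)\sigma_{i-1}+t\sigma_i}\circ T_{\sigma_{i-1}}^{-1}$ is supported in the balls of radius $R$ about the
centres of the $i$th class. These balls meet $Y$ and have disjoint doubles. The ends of the $q^N$ isotopies compose to
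$[\alpha]$, so the first paragraph gives total length at most $5q^NR$.
\end{proof}

The short isotopies do not shrink neighbourhoods of $Y$ monotonically. We compensate for this by making their time an
additional parameter.

\begin{theorem}\label{t:regular}
A nonempty compact set $\Omega\subset\R^n$ admits a regular universal penalty term if and only if it is a retract of
$\R^n$. In this case one can take $P=\R^k$ with $k=\max\{4,7-n\}$, and $\varphi$ of class $C^\infty$ with
$\|\nabla\varphi\|\ge1$ outside $\Omega_0$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{t:necessary}. For sufficiency, write the points of $\R^{n+k}=\R^N\times\R$ as $(z,t)$, and
define a continuous function $\rho$ on $\R^N$ by $\rho(\Psi(y,s))=s$.

Choose $r_1>r_2>\dots\to0$ so that Lemma~\ref{l:short} applies to $r=r_j$ with $C\eps<2^{-j-1}$. Let $\alpha_j$ be a
diffeomorphism of $\R_+$ that is the identity near $0$ and satisfies $\alpha_j(1+s)=s$ for $s\ge r_j$. Apply the lemma to
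$\alpha_{j+1}\circ\alpha_j^{-1}$. Reparametrize the resulting isotopy so that it runs from $t=2^{-j}$ down to $t=2^{-j-1}$,
has speed at most one, and is stationary near both ends. Composing with $[\alpha_j]$, we obtain a smooth family of
diffeomorphisms $h_t$, $t>0$, such that $h_t=[\alpha_1]$ for $t\ge1/2$ and $\|\partial_th_t\|\le1$. For
$2^{-j-1}\le t\le2^{-j}$ the map $h_t\circ[\alpha_j]^{-1}$ is supported in the $2^{-j}$-neighbourhood of $Y$. Put
$h_{-t}=h_t$ and
\[
 b(z,t)=\max\{0,\rho(h_t^{-1}(z))-1\}\quad(t\ne0),\qquad b(z,0)=\rho(z).
\]

Fix $r>0$. For all small $t\ne0$ we have $h_t^{-1}(\Psi(y,s))=\Psi(y,1+s)$ whenever $s\ge r$. For such $t$, therefore,
$b(z,t)=\rho(z)$ if $\rho(z)\ge r$, and $b(z,t)<r$ otherwise. It follows that $b$ is continuous, that it is smooth where it
is positive, and that it is independent of $t$ near each point $(z,0)$ with $z\notin Y$. Also $b(z,t)=\|z\|$ for all $t$
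when $\|z\|$ is large. The gradient of $\rho\circ h_t^{-1}$ does not vanish on the closed set
$\{\rho\circ h_t^{-1}\ge1\}$. By compactness, the non-decreasing function
\[
 \gamma(\tau)=\inf\{\|\nabla_zb(z,t)\| : b(z,t)>0,\ |t|\ge\tau\}
\]
is positive for $\tau>0$. Choose a smooth non-decreasing $\gamma_0$ on $(0,+\infty)$ with $0<\gamma_0\le\gamma$, and let
$\theta\colon\R_+\to\R_+$ be the inverse of $v\mapsto\int_0^v\gamma_0(\tau/2)\,d\tau$. Then
\begin{equation}\label{e:theta}
 \theta'(s)\,\gamma(\theta(s)/2)\ge1\quad\text{for all }s>0 .
\end{equation}

Let $\nu\colon\R\to(0,+\infty)$ be smooth, with $\nu(\tau)=|\tau|$ for $|\tau|\ge2$ and $\nu'(\tau)=0$ only at $\tau=1$.
Since $\nu(1)>0$, there is $c\in(0,1)$ such that each $\tau$ satisfies one of the conditions
\[
 \text{(i) } |\nu'(\tau)|\ge c;\qquad\text{(ii) } \tau\ge1/2\ \text{ and }\ \nu(\tau)-\tau\nu'(\tau)\ge c .
\]
With $v=\theta(b(z,t))$, set $\varphi_0(z,t)=v\,\nu(t/v)$ if $v>0$ and $\varphi_0(z,t)=|t|$ if $v=0$. This function is
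continuous and comparable to $v+|t|$. Hence it has compact sublevel sets and vanishes exactly on $Y\times\{0\}=\Omega_0$.
It equals $|t|$ near any point with $v=0$ and $t\ne0$, so it is $C^\infty$ outside $\Omega_0$.

Let $v>0$ and $\tau=t/v$. In case (i), consider the curve $t'\mapsto(h_{t'}(h_t^{-1}(z)),t')$, or the curve
$t'\mapsto(z,t')$ if $t=0$. Near $t'=t$ the function $b$ is constant on it, and its speed is at most $\sqrt2$. Hence
$\|\nabla\varphi_0\|\ge c/\sqrt2$. In case (ii) we have $t\ge v/2$, and \eqref{e:theta} gives
$\|\nabla_z\varphi_0\|\ge c\,\theta'(b)\gamma(v/2)\ge c$. Thus $\varphi=\sqrt2\,\varphi_0/c$ satisfies
$\|\nabla\varphi\|\ge1$ outside $\Omega_0$, and it is universal by Lemma~\ref{l:criterion}.
\end{proof}

\begin{remark}
We do not claim that this $k$ is minimal, but parameters cannot be dispensed with. The spiral
$\Omega=\{0\}\cup\{\tau^{-1}(\cos\tau,\sin\tau):\tau\ge1\}$ is an arc, and hence a retract of $\R^2$. Suppose that it had a
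regular universal term with $k=0$. A curve of steepest ascent would join any $x\notin\Omega$ to $\{\varphi\ge1\}$ within
$\R^2\setminus\Omega$, with length at most $1/a$. But the length needed to leave a fixed disc about $0$ without crossing the
spiral tends to infinity as $x\to0$.
\end{remark}

\section{Singular penalty functions}\label{s:singular}

We now show that the obstruction disappears for singular terms. We begin with a formula for problems whose constraints are
regular near the feasible set, and then treat arbitrary closed sets.

\subsection{An explicit penalty term}

Let $\Omega=g^{-1}(0)$, where $g\ge0$ and $g^2\in C^1(\R^n)$, and let $x_0\in\Omega$. Fix two $C^\infty$ functions on $\R$.
The first, $\beta$, is non-decreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,+\infty)$. The second, $\psi$,
satisfies $\psi(\sigma)=\sigma$ for $\sigma\notin(2,5)$, $\psi'<0$ on $[3,4]$, and $\psi\ge1$ on $[1,+\infty)$. For $p>0$
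put $\sigma=g(x)^2/(\eps p)$ and
\begin{equation}\label{e:explicit}
 \varphi(x,p)=\eps\psi(\sigma)+\big(1-\beta(\sigma-3)\big)\big(p+K\beta(\sigma-1)(1+g(x))\big)
 +\beta(\sigma-3)\|x-x_0\| .
\end{equation}
Here and below, $\varphi(\cdot,0)$ is $0$ on $\Omega$ and $+\infty$ elsewhere.

\begin{theorem}\label{t:explicit}
Suppose that for some $a,\delta>0$ and $K\ge2$
\begin{enumerate}
\item $\|\nabla g(x)\|\ge a$ whenever $0<g(x)<\delta$;
\item $\|x-x_0\|\le K(1+g(x))$ for all $x$.
\end{enumerate}
Then for all small $\eps>0$ the function \eqref{e:explicit} is a singular universal term, and \eqref{e:criterion} holds
with the constant $\min\{1,2a\}$. It coincides with $g(x)^2/p+p$ wherever either of the two functions is less than $\eps$.
\end{theorem}

\begin{proof}
For $\sigma\le1$ the two functions are equal, and for $\sigma\ge1$ both are at least $\eps$. Since $\sigma\ge1$ implies
$x\notin\Omega$, the function $\varphi$ is $C^1$ for $p>0$. It is l.s.c.\ because $\varphi\ge\eps\psi(\sigma)$. If
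$\varphi\le c$, then either $p\le2c$, or $\|x-x_0\|\le2c$ and $\sigma\ge3$. In both cases $p$ is bounded. So $\varphi$ is a
singular term.

For $x\in\Omega$ we have $\varphi=p$, and there are no $p$-stationary points. For $x\notin\Omega$ substitute
$p=g^2/(\eps\sigma)$ and write $\varphi=\Phi(x,\sigma)$. At a $p$-stationary point $\partial_\sigma\Phi=0$, and consequently
$\nabla_x\varphi=\nabla_x\Phi$. We distinguish three cases.

If $\sigma\ge4$, then $\nabla_x\Phi=(x-x_0)/\|x-x_0\|$ has norm one.

If $3\le\sigma\le4$, the point is not $p$-stationary, because by assumption~2
\[
 \partial_\sigma\Phi=\eps\psi'(\sigma)-\big(1-\beta(\sigma-3)\big)\frac p\sigma
 -\beta'(\sigma-3)\big(p+K(1+g)-\|x-x_0\|\big)<0 .
\]

If $\sigma\le3$, the equation $\partial_\sigma\Phi=0$ reads
\begin{equation}\label{e:stat}
 g^2=\eps\sigma^2\big(\eps\psi'(\sigma)+K\beta'(\sigma-1)(1+g)\big).
\end{equation}
For $\eps\le1$ it implies $g^2/(1+g)\le9\eps(\max|\psi'|+K\max\beta')$. Choose $\eps$ so small that this forces $g<\delta$.
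Now $\nabla_x\Phi=\big(2g/(\eps\sigma)+K\beta(\sigma-1)\big)\nabla g$. For $\sigma\le2$, equation \eqref{e:stat} gives
$g\ge\eps\sigma$, and for $\sigma\ge2$ we have $K\beta(\sigma-1)\ge2$. In either case $\|\nabla_x\Phi\|\ge2a$.
Lemma~\ref{l:criterion} completes the proof.
\end{proof}

\begin{example}
Let a compact set $\Omega$ be defined by finitely many $C^1$ constraints $G_i(x)=0$ and $H_j(x)\le0$, and let
$g^2=\sum G_i^2+\sum\max\{0,H_j\}^2$. Assumption~2 holds after adding a constraint $\|x\|^2\le R^2$ that is inactive on
$\Omega$. Assumption~1 then follows from the Mangasarian--Fromovitz condition at the \emph{feasible} points. Indeed,
$\nabla g=\sum u_i\nabla G_i+\sum v_j\nabla H_j$ with $\|(u,v)\|=1$ and $v_j=\max\{0,H_j\}/g$. A sequence with $g\to0$ and
$\nabla g\to0$ would therefore have a feasible cluster point violating that condition. Away from $\Omega$, the function $g$
may have any number of stationary points, including local minimizers.
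\end{example}

\subsection{A regularized distance}

For a general closed set, a smooth substitute for $d$ may be forced to have critical points arbitrarily near $\Omega$. We
modify the regularized distance of \cite[Chapter~VI]{Stein} so that its almost critical points form well separated
clusters. Assume that $U=\R^n\setminus\Omega$ is nonempty. We write $A\asymp B$ if $A/B$ lies between two positive constants
depending only on $n$. The letters $c$ and $C$ denote such constants.

\begin{lemma}\label{l:distance}
There are constants $C_1,\eta>0$ and $\eps\in(0,1/8)$ depending only on $n$, a function $m\in C^\infty(U)$, and a countable
family of points $(y_I,h_I)\in\Omega\times(0,+\infty)$ such that
\begin{enumerate}
\item $m\asymp d$ and $\|\nabla m\|\le C$ on $U$;
\item the cylinders $D_I=\{(x,s):\|x-y_I\|\le3C_1h_I,\ |s-h_I|\le4\eps h_I\}$ are pairwise disjoint and form a locally
finite family in $\R^n\times(0,+\infty)$;
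\item if $\|\nabla m(x)\|<\eta$, then $\|x-y_I\|<C_1h_I$ and $|m(x)-h_I|\le\eps h_I$ for some $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the Whitney decomposition of $U$ into closed dyadic cubes $Q_j$ with disjoint interiors and side lengths $\ell_j$
\cite[Chapter~VI, \S1]{Stein}. The concentric cubes $Q_j^*$ of side $9\ell_j/8$ form a locally finite cover of $U$ of
multiplicity at most $12^n$, and $d\asymp\ell_j$ on $Q_j^*$.

Let $K\ge1$ be a constant to be chosen. Call indices $i,j$ \emph{close} if $1/K\le\ell_i/\ell_j\le K$ and
$\dist(Q_i,Q_j)\le K\min\{\ell_i,\ell_j\}$. By comparing volumes, each index is close to fewer than $J=J(n,K)$ others. So we
can assign colours $\kappa(j)\in\{1,\dots,J\}$ in such a way that distinct close indices have distinct colours. Put
$\tau=1/(32K)$ and $\mu_j=\tau^{\kappa(j)}\ell_j$. For close $i,j$ we then have
\begin{equation}\label{e:mu}
 \mu_j\le\ell_i/32,\qquad\text{and}\qquad\max\{\mu_i,\mu_j\}\ge32\min\{\mu_i,\mu_j\}\ \text{ if }i\ne j .
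\end{equation}

Fix a smooth function $\zeta$ on $\R_+$ with $\zeta=1$ on $[0,1]$, $\zeta'<0$ on $(1,2)$ and $\zeta=0$ on $[2,+\infty)$.
Let $Q_j^l$ be the projection of $Q_j$ to the $l$th coordinate axis, and define
\[
 \chi_j(x)=\prod_{l=1}^n\zeta\big(\dist(x_l,Q_j^l)/\mu_j\big),\qquad m=\sum_j(\ell_j+\mu_j)\chi_j .
\]
Each $\chi_j$ is smooth, equals $1$ on $Q_j$ and is supported in $Q_j^*$. Hence $m\asymp d$. Let $I$ range over the nonempty
sets of indices for which $\bigcap_{j\in I}Q_j^*\ne\emptyset$. Let $y_I$ be a point of $\Omega$ nearest to some point of
this intersection, and put
\[
 h_I=\sum_{j\in I}(\ell_j+\mu_j).
\]
For $j\in I$ we have $h_I\asymp\ell_j$, and $\|x-y_I\|<C_1h_I$ on $Q_j^*$ for a suitable $C_1$. Since $\mu_j\le\ell_j$,
neither $C_1$ nor the constants in these comparisons depend on $K$.

\emph{Choice of $K$ and $\eps$.} Suppose that $\eps<1/8$ and $D_I\cap D_{I'}\ne\emptyset$. Then $1/3\le h_I/h_{I'}\le3$. So
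the cubes indexed by $I\cup I'$ have sides $\asymp h_I$ and mutual distances at most $Ch_I$, with constants independent of
$K$ and $\eps$. Fix $K=K(n)$ so large that all these indices are necessarily close to each other. Taking $I=I'$ shows in
particular that $i$ and $j$ are close whenever $Q_i^*\cap Q_j^*\ne\emptyset$. Now $\tau$ and $J$ depend only on $n$, and
$\|\nabla m\|\le C\tau^{-J}$. This proves the first assertion.

Suppose in addition that $I\ne I'$. Let $\ell$ be the least side of the cubes indexed by $I\cup I'$. As the sides are powers
of two,
\[
 h_I-h_{I'}\in\ell\,\mathbb Z+\sum_{j\in I\triangle I'}\pm\mu_j .
\]
Let $\mu$ be the largest $\mu_j$ in this sum, so that $\tau^J\ell\le\mu\le\ell/32$. By \eqref{e:mu}, the absolute value of
the sum lies between $\mu/2$ and $2\mu$. Consequently $|h_I-h_{I'}|\ge\tau^J\ell/2$. On the other hand, the cylinders meet,
so $|h_I-h_{I'}|\le4\eps(h_I+h_{I'})\le C\eps\ell$. For small $\eps=\eps(n)$ this is a contradiction, and the cylinders are
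disjoint. Those that meet a given compact subset of $\R^n\times(0,+\infty)$ lie in a bounded set and have volumes bounded
below, so they are finite in number. This proves the second assertion.

\emph{Choice of $\eta$.} For given $x$ and $l$, at most one index $j$ has $\partial_l\chi_j(x)\ne0$. Indeed, two such
indices $i\ne j$ would be close. Put $\ell=\min\{\ell_i,\ell_j\}$. The endpoints of $Q_i^l$ and $Q_j^l$ belong to
$\ell\mathbb Z$, and $2\mu_i,2\mu_j\le\ell/16$. Thus $\dist(x_l,\ell\mathbb Z)$ would lie in both $(\mu_i,2\mu_i)$ and
$(\mu_j,2\mu_j)$, which are disjoint by \eqref{e:mu}. Hence $|\partial_lm|\ge\mu_j|\partial_l\chi_j|$ for all $j$ and $l$.

Let $0<\eps'<1/2$. If $\eps'\le\chi_j(x)\le1-\eps'$, then some factor of $\chi_j(x)$ lies in $[\eps',1-\eps'/n]$, and the
product of the others is at least $\eps'$. Therefore
\[
 \|\nabla m(x)\|\ge\eta:=\eps'\min\{|\zeta'(t)| : \eps'\le\zeta(t)\le1-\eps'/n\}>0 .
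\]
So if $\|\nabla m(x)\|<\eta$, every $\chi_j(x)$ is within $\eps'$ of $0$ or $1$. For the nonempty set
$I=\{j:\chi_j(x)>1/2\}$ we then get $\|x-y_I\|<C_1h_I$ and
\[
 |m(x)-h_I|\le\eps'\sum_{j:\,x\in Q_j^*}2\ell_j\le C\eps'h_I .
\]
Choosing $\eps'$ with $C\eps'\le\eps$ proves the third assertion.
\end{proof}

\subsection{Arbitrary closed sets}

Each cylinder $D_I$ has its axis over a feasible point. We shall use the variable $s=m(x)^2/p$, for which that axis
corresponds to no point with $p>0$. We are therefore free to open the axis into a hole that contains the cluster of almost
critical points.

\begin{theorem}\label{t:main}
For every $n\ge1$ there is a constant $C$ with the following property. Every nonempty closed set $\Omega\subset\R^n$ admits
a singular universal penalty term $\varphi$ that is $C^\infty$ for $p>0$ and satisfies
\begin{equation}\label{e:main}
 \frac{d(x)^2}{p}+p\le\varphi(x,p)\le C\Big(\frac{d(x)^2}{p}+p\Big),\qquad\|\nabla\varphi(x,p)\|\ge1
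\end{equation}
for all $x\in\R^n$ and $p>0$.
\end{theorem}

\begin{proof}
If $\Omega=\R^n$, take $\varphi=p$. Otherwise use the objects of Lemma~\ref{l:distance}, together with the function $\zeta$
from its proof. Put $m=0$ on $\Omega$ and $R_I=C_1h_I$.

\emph{A model function.} Let $\nu\colon(0,+\infty)\to(0,+\infty)$ be smooth, with $\nu(t)=\max\{t,1/t\}$ for
$t\notin(1/2,2)$ and $\nu'(t)=0$ only at $t=1$. For $s>0$ define
\[
 u(x,s)=m(x)\,\nu\big(s/m(x)\big)\quad(x\in U),\qquad u(x,s)=s\quad(x\in\Omega).
\]
Since $u=s$ on the open set $\{s>2m(x)\}$, the function $u$ is $C^\infty$ on $\R^n\times(0,+\infty)$. Clearly
$u\asymp s+m^2/s$. For $x\in U$ and $t=s/m(x)$ we have
\[
 \partial_su=\nu'(t),\qquad\nabla_xu=\big(\nu(t)-t\nu'(t)\big)\nabla m(x).
\]
Choose $\eps_1\in(0,\eps/2]$ such that $\nu(t)-t\nu'(t)\ge\nu(1)/2$ for $|t-1|\le\eps_1$. Outside this interval $|\nu'|$ is
bounded away from zero. Hence $\|\nabla u\|\ge c$ except possibly where $|t-1|\le\eps_1$ and $\|\nabla m(x)\|<\eta$. By the
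third assertion of the lemma, every such point belongs to one of the sets
\[
 Z_I=\{(x,s):\|x-y_I\|<R_I,\ |s-h_I|\le2\eps h_I\}\subset D_I .
\]
Thus
\begin{equation}\label{e:good}
 \|\nabla u\|\ge c\quad\text{outside }\bigcup_IZ_I .
\end{equation}

\emph{Removal of the sets $Z_I$.} Fix a smooth function $\xi$ on $\R_+$ with $\xi(0)=1$, $-1/2\le\xi'\le0$, and $\xi=0$ on
$[3,+\infty)$. Define $e\colon U\times(0,+\infty)\to\R^n\times(0,+\infty)$ to be the identity outside the cylinders. For
$(x,s)\in D_I$ with $x\in U$, put $r=\|x-y_I\|$ and
\[
 e(x,s)=\Big(y_I+\widehat r\,\frac{x-y_I}{r},\ s\Big),\qquad
 \widehat r=r+R_I\,\zeta\Big(\frac{|s-h_I|}{2\eps h_I}\Big)\,\xi\Big(\frac r{R_I}\Big).
\]
The map $e$ is smooth, because $y_I\notin U$ and the cylinders are disjoint and locally finite.

We have $\partial_r\widehat r\ge1/2$, and $\widehat r=3R_I$ at $r=3R_I$. If $|s-h_I|\le2\eps h_I$, then $\widehat r=R_I$ at
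$r=0$, so $\widehat r>R_I$ for $r>0$. Hence $e$ sends points of $D_I$ into $D_I\setminus Z_I$, and its image misses all the
sets $Z_I$.

On $D_I$ the Jacobian matrix of $e$ has the form $\left(\begin{smallmatrix}A&b\\0&1\end{smallmatrix}\right)$. The block $A$
is symmetric. Its eigenvalue in the radial direction is $\partial_r\widehat r\ge1/2$, and its other eigenvalues equal
$\widehat r/r\ge1$. Moreover $\|b\|=|\partial_s\widehat r|\le C_1\max|\zeta'|/(2\eps)$. Consequently $\|(De)^{-1}\|\le C$
everywhere. By \eqref{e:good} and the chain rule, the function $\Phi=u\circ e$ satisfies
\begin{equation}\label{e:Phi}
 \|\nabla\Phi\|\ge c\quad\text{on }U\times(0,+\infty).
\end{equation}
On $D_I$ we have $s\asymp h_I$ and $m\le Ch_I$, so $u\asymp h_I$ there. It follows that $\Phi\asymp u\asymp s+m^2/s$. It also
follows that $m(x)<C_2s$ on all the cylinders, for some $C_2\ge2$ depending only on $n$.

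\emph{Return to the parameter $p$.} For $p>0$ define
\[
 \varphi_0(x,p)=\Phi\big(x,m(x)^2/p\big)\quad(x\in U),\qquad\varphi_0(x,p)=p\quad(x\in\Omega).
\]
Then $\varphi_0\asymp m^2/p+p\asymp d^2/p+p$. If $x\in U$ and $p>C_2m(x)$, then $s=m^2/p<m/C_2$. So $(x,s)$ lies in no
cylinder, and $\varphi_0=u(x,s)=m^2/s=p$. Thus $\varphi_0=p$ on the open set $\{p>C_2m(x)\}$, which contains
$\Omega\times(0,+\infty)$. Therefore $\varphi_0$ is $C^\infty$ for $p>0$, and $\|\nabla\varphi_0\|=1$ on that set.

At the remaining points $x\in U$ and $m/s=p/m\le C_2$. We have $\Phi=\varphi_0\circ T$ with $T(x,s)=(x,m(x)^2/s)$. The last
component of $T$ has gradient $\big(2(m/s)\nabla m,\,-(m/s)^2\big)$, so $\|DT\|\le C$ at these points. Now \eqref{e:Phi}
gives $\|\nabla\varphi_0\|\ge c$.

Multiplying $\varphi_0$ by a large constant that depends only on $n$, we obtain a function $\varphi$ satisfying
\eqref{e:main}. The two-sided estimate shows that its extension to $p=0$ is a singular penalty term. It is universal by
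Lemma~\ref{l:criterion}.
\end{proof}

The gradient bound excludes approximate stationary points as well, and it determines where steepest descent ends.

\begin{corollary}
Let $\varphi$ be as in Theorem~\ref{t:main}. Let $f\in C^1(\R^n)$ have Lipschitz constant $L$ and attain its minimum $f^*$
on $\Omega$, and let $\lambda>L$. Then $F_\lambda$ is exact, and $\|\nabla F_\lambda\|\ge\lambda-L$ for $p>0$. Every maximal
forward solution of $\dot z=-\nabla F_\lambda(z)$ in the half-space $p>0$ has length at most
$(F_\lambda(z(0))-f^*)/(\lambda-L)$, and converges in finite time to a point of $\Omega_0$.
\end{corollary}

\begin{proof}
By \eqref{e:main}, $\varphi\ge2d$, so $F_\lambda\ge f^*+(\lambda-L/2)\varphi$. This gives exactness. The gradient bound is
immediate. Along a solution,
\[
 \frac{d}{dt}F_\lambda=-\|\dot z\|^2\le-(\lambda-L)\|\dot z\|\le-(\lambda-L)^2,
\]
which bounds both the length and the lifetime. By maximality the limit point has $p=0$, and by lower semicontinuity
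$\varphi$ is finite there.
\end{proof}

\begin{remark}
(i) The topology of $\Omega$ has been moved into the singularity. Let $\varphi$ satisfy \eqref{e:main}, and suppose that
$\Omega$ is not a retract. Then some trajectory from Lemma~\ref{l:flow} approaches $\Omega_0$ while $\varphi$ stays bounded
away from zero. Otherwise $\pi$ would be continuous, as in Theorem~\ref{t:necessary}, and $x\mapsto\pi(x,d(x))$ would extend
to a retraction.

(ii) Feasibility preservation concerns only the feasibility of stationary points. We do not assert that the limit of a
descent trajectory is stationary for the constrained problem.

(iii) Theorem~\ref{t:main} is an existence result. Its construction uses the distance to $\Omega$ and nearest points,
whereas \eqref{e:explicit} uses only the constraints and one feasible point. We do not know whether the constant in
\eqref{e:main} can be made independent of $n$.
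\end{remark}

\end{document}
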